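# A Network-by-Network Complexity Classification of Max-Min P2P Deductive Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the P2P deductive databases of Caroprese and Zumpano, peers import facts through maximal and minimal mapping rules, and queries are evaluated over max-min weak models. Their complexity theorem concerns the class of all systems. This paper determines the complexity for each *network* separately. A network fixes the links between peers, the kind of each link, and one of three languages for each peer: negation-free rules, negation-free rules and constraints, or the unrestricted language.

For every network and every peer, the worst-case data complexity of brave reasoning about ground atoms of that peer is in P, NP-complete or $\Sigma_2^p$-complete. That of cautious reasoning is in P, coNP-complete or $\Pi_2^p$-complete. Explicit graph conditions tell which case holds, and the same conditions give the combined complexity, one exponential higher. The data complexity of model checking and model existence is classified too. In particular, existence, which that theorem places in $\Sigma_2^p$, is NP-complete in general.

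Finally, three-peer systems without negation, recursion or built-in atoms express all isomorphism-invariant Boolean queries on nonempty databases in $\Sigma_2^p$ (bravely) and in $\Pi_2^p$ (cautiously).

## 1 Introduction

A P2P deductive database is a collection of logic programs that copy facts from one another. Caroprese and Zumpano (2019) allow two kinds of copying. A *maximal* mapping rule imports all that consistency permits, and a *minimal* mapping rule imports only what is needed. The intended models, called *max-min weak models*, first maximize the imports of the former kind and then minimize those of the latter.

The complexity theorem of that paper (its Theorem 5) makes four statements. Recognizing a max-min weak model is coNP-complete, existence is in $\Sigma_2^p$, brave reasoning is $\Sigma_2^p$-complete, and cautious reasoning is $\Pi_2^p$-complete. These bounds range over all systems and all peers. They do not say which architectures reach the second level of the polynomial hierarchy, or at which peers. The following examples, which are instances of our main theorem, show how much this varies.

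**Example 1.** Peer 1 lists time slots. Peer 2 books as few slots as it can, subject to constraints that forbid clashes. Peer 3 takes as many services as these bookings allow. No peer uses negation, and the network is
$$1\xrightarrow{\min}2\xrightarrow{\max}3 .$$
The worst-case data complexity over this network is as follows.

| Peer | Brave | Cautious |
|---|---|---|
| 1 | in P | in P |
| 2 | $\Sigma_2^p$-complete | $\Pi_2^p$-complete |
| 3 | NP-complete | $\Pi_2^p$-complete |

If the kinds of the two links are exchanged, or if peer 2 has no constraints, then peer 2 drops to NP and coNP, and peer 3 drops to P. □

**Example 2.** In the network $1\xrightarrow{\min}2\xrightarrow{\min}3$, let only peer 3 use negation and constraints. At peer 2, brave reasoning is $\Sigma_2^p$-complete and cautious reasoning is coNP-complete. Now let peer 3 also import from a new peer 4 through maximal rules. No fact can travel from 3 or 4 to 2, yet cautious reasoning at peer 2 becomes $\Pi_2^p$-complete. □

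**Contributions.** The results of this paper are:

- A classification of the data complexity of all four problems, for every network over the three local languages and every query peer (Theorem 1). Networks may be cyclic and queries are ground atoms. The main step is to identify the peers that second-level hardness can reach, and to give polynomial-time certificates for all other peers.
- The exact complexity of existence, which is NP-complete in general.
- The combined complexity of existence and of query answering on every such network. It reaches $\mathrm{NEXP}^{\mathrm{NP}}$ and its complement.
- A proof that the network of Example 1 expresses all isomorphism-invariant Boolean $\Sigma_2^p$ and $\Pi_2^p$ queries on nonempty databases, with no negation, recursion or order (Theorem 2).

The earlier bounds for query answering were derived from a rewriting into prioritized logic programs. Section 6.2 shows that this rewriting, as defined, does not preserve the semantics. Our proofs are independent of it, and they confirm those bounds for data complexity.

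**Structure of the paper.** Sections 2 and 3 fix notation and define networks. Section 4 develops the certificates and encodings from which Section 5 derives the classification. Section 6 treats expressive power and the rewriting. Section 7 compares the results with earlier work, and Section 8 concludes.

## 2 Background

Programs are finite, function-free and safe. Built-in comparisons are evaluated during grounding. The reduct $\Pi^J$ of a program $\Pi$ by an interpretation $J$ is obtained from its ground instances by deleting the rules with a literal $not\ a$ such that $a\in J$, and then deleting the remaining negative literals. *Induction on the derivation* of a least model means induction on the stage at which the immediate consequence operator produces an atom. We write $a\oplus a'\leftarrow\mathcal B$ for the two rules $a\leftarrow\mathcal B,not\ a'$ and $a'\leftarrow\mathcal B,not\ a$.

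For *data complexity*, the rules and constraints are fixed and the facts vary. Completeness means membership for every admissible set of rules and hardness for some such set. For *combined complexity*, the rules are part of the input.

### 2.1 Second-Order Sentences

Let $S,T$ be tuples of relation variables, let $\Theta$ be first-order, and put
$$\Phi=\exists S\,\neg\exists T\,\Theta(S,T).$$
When $S$ is empty we write $\Psi=\exists T\,\Theta$ for the negation of $\Phi$. We use two known results.

**Fact 1** (Fagin 1974; Stockmeyer 1976). An isomorphism-closed class of finite nonempty structures is in NP iff it is defined by some $\Psi$. It is in $\Sigma_2^p$ iff it is defined by some $\Phi$.

**Fact 2** (Lück 2016, Theorem 22, stated there for quantified Boolean functions). On the fixed structure $(\{0,1\},\{1\})$, deciding a given $\Psi$ is NEXP-hard, and deciding a given $\Phi$ is $\mathrm{NEXP}^{\mathrm{NP}}$-hard.

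We may assume that
$$\Theta=\bigwedge_l\forall\bar x\,\exists\bar y\ \chi_l ,$$
with each $\chi_l$ quantifier-free and in disjunctive normal form. To obtain this form, push negations to the atoms and add to $T$ a relation $T_\eta$ for each subformula $\eta$. Require $T_\eta$ to imply $\eta$ if $\eta$ is a literal. Otherwise require it to imply $T_{\eta_1}\wedge T_{\eta_2}$, $T_{\eta_1}\vee T_{\eta_2}$, $\forall z\,T_{\eta_1}$ or $\exists z\,T_{\eta_1}$, according to the form of $\eta$. Finally, assert the relation of the whole formula, and pad with dummy variables. This takes polynomial time.

## 3 P2P Systems and Networks

We follow Caroprese and Zumpano (2019). Each peer $i$ has its own predicates, divided into base, derived and mapping predicates. It consists of base facts $D_i$, standard rules $LP_i$, mapping rules $MP_i$ and constraints $IC_i$. Standard rules and constraints mention only predicates of $i$.

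A mapping rule is *maximal*, $i{:}r(\bar x)\leftharpoonup j{:}\mathcal B$, or *minimal*, $i{:}r(\bar x)\leftharpoondown j{:}\mathcal B$. Its body is a negation-free conjunction over one peer $j\ne i$. As in that paper, each mapping predicate is defined by one mapping rule. The unions over all peers are written $D,LP,MP,IC$.

For an interpretation $M$, let $M_i$ be its atoms at peer $i$ and $M[MP]$ its mapping atoms. The latter split into the *max atoms* $X(M)$ and the *min atoms* $Y(M)$, according to the kind of the defining rule.

**Definition 1 [Weak Model].** Let $J$ be an interpretation and $Z$ a set of mapping atoms. Then $J\langle Z\rangle$ is the least model of $D\cup LP^J$ together with the ground mapping rules whose heads are in $Z$, read as standard rules. An interpretation $M$ is a *weak model* if $M=M\langle M[MP]\rangle$ and $M\models IC$. □

**Definition 2 [Full and Max-Min Models].** For weak models, $M\sqsupseteq N$ means that either $X(M)\supsetneq X(N)$, or $X(M)=X(N)$ and $Y(M)\subseteq Y(N)$. A weak model is *max-min* if no weak model is strictly above it in this preorder. A weak model $M$ is *full* if no weak model $N$ has $X(N)\supsetneq X(M)$. □

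(The original definitions print the condition of the reduct and the strict comparison in reversed form. We use the readings on which the examples and proofs of that paper rely.)

An atom is *bravely* true if some max-min model contains it. It is *cautiously* true if every max-min model contains it, which holds vacuously if there is none.

**Definition 3 [Network].** A *network* $G$ is a finite loop-free directed multigraph on a set of peers. Each arc is a *max arc* or a *min arc*, and each peer has *level* 0, 1 or 2. A system is *over $G$* if:

- each mapping rule importing from $j$ into $i$ is assigned to an arc of the same kind with tail $j$ and head $i$;
- peers of level 0 have no negation and no constraints;
- peers of level 1 have no negation.

Peers of level 2 are unrestricted. □

Every system is over some network. Paths are directed, may be empty, and may repeat peers. A *min path* consists of min arcs. A *component* is a strongly connected component of $G$.

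## 4 The Semantics on a Network

**Lemma 1.** Let $K=J\langle Z\rangle$.

1. $K_i$ is the least model of $D_i\cup LP_i^J\cup K_i[MP]$. In particular, at a negation-free peer it is a monotone function of the imported atoms.
2. If $LP^K=LP^J$ and $K\models IC$, then $K$ is a weak model. The first condition holds whenever $K$ and $J$ agree at the peers of level 2.
3. If $J$ is a weak model, $K\subseteq J$, and the two agree at the peers of level 2, then $K$ is a weak model.

**Proof.** For (1), $K_i$ is a model of the local program, and it is contained in every such model by induction on the derivation. For (2), the rules with heads in $Z\setminus K$ never fire, so $K=K\langle K[MP]\rangle$. Part (3) follows because negation-free constraints are inherited by subsets. □

**Lemma 2.** Every weak model $K$ has a max-min model $L\sqsupseteq K$, and max-min models are full. If $K$ is full, then $X(L)=X(K)$ and $Y(L)\subseteq Y(K)$, so $L_i\subseteq K_i$ at every negation-free peer. If in addition $p$ is a peer with no incoming arc, then $L$ can be chosen with $L_p=K_p$.

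**Proof.** All but the last claim follow from finiteness, Definition 2 and Lemma 1. For the last, let $J$ be $L$ with $L_p$ replaced by $K_p$. Then $J\langle L[MP]\rangle$ equals $K_p$ at $p$. Each atom that $L$ imports from $p$ lies in $K$, so it is supported by $K_p$. Induction on the derivation of $L$ and Lemma 1(1) give $J\langle L[MP]\rangle=J$. Constraints are local, so $J$ is a weak model with the same mapping atoms as $L$. □

### 4.1 Dead Arcs and Exposed Peers

**Definition 4 [Outlet].** An *outlet* of a peer $i$ is either a min path from $i$ to a peer of level 2, or a min path from $i$ followed by one max arc. A min arc is *dead* if its head has no outlet. □

**Lemma 3.** Deleting the mapping rules on dead arcs does not change the max-min models.

**Proof.** Let $W$ be the set of peers that have an outlet. It contains the peers of level 2 and the tail of every arc that is not dead, and no dead arc enters it.

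Given a weak model $M$, let $Z$ be its mapping atoms on arcs that are not dead, and let $K=M\langle Z\rangle\subseteq M$. By induction on the derivation, $K$ agrees with $M$ on $W$. Hence $K[MP]=Z$, and $K$ is a weak model by Lemma 1(3). Moreover $K\sqsupseteq M$, strictly if $M$ uses a dead arc. The weak models of the smaller system are exactly those that use no dead arc, so the claim follows. □

Outlets contain no dead arcs, so the deletion creates no new ones. *From now on, $G$ has no dead arcs.*

**Definition 5 [Critical Peers and Hard Arcs].** A peer is

- *repairing* if it is the head of a min arc;
- *free* if it is repairing or has level 2;
- *critical* if it is free and has level at least 1.

A max arc is *hard* if its head is critical or its tail is reachable from a critical peer. Other max arcs are *soft*. □

A free peer can make choices that involve no max atom, and a critical peer can also constrain these choices. Every free peer has an outlet.

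Let $U$ be the set of peers not reachable from any critical peer. It is closed under predecessors and contains the tails of all soft arcs. Its peers are negation-free, and its repairing peers have level 0.

**Definition 6 [Exposed Peer].** The *exposed* peers form the least set closed under the following rules.

- **(E1)** The head of a hard arc is exposed.
- **(E2)** A free peer with a min path to the tail of a hard arc is exposed.
- **(E3)** If a free peer $d$ and an exposed critical peer have min paths to the same peer of level 2, then $d$ is exposed. □

Repeated use of (E3) carries exposure along zigzags of any length.

### 4.2 Certificates for Unexposed Peers

Let $Z_0$ be the set of all mapping atoms at peers of level 0. For a weak model $M$ and a mapping atom $a$, put
$$M^{+}=M\langle M[MP]\cup Z_0\rangle,\qquad M^{+a}=M\langle M[MP]\cup Z_0\cup\{a\}\rangle,\qquad M^{-a}=M\langle M[MP]\setminus\{a\}\rangle .$$
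By Lemma 1, $M^+$ is a weak model that contains $M$ and agrees with it at all peers of level at least 1.

**Definition 7 [Local Tests].** A weak model $M$ is *locally full* if there is no atom $a\notin M$ on a soft arc such that $a\in M^{+a}$ and $M^{+a}\models IC$. An atom $b\in Y(M)$ is *needed* if $X(M)\not\subseteq M^{-b}$. □

Both tests take time polynomial in the size of the ground system.

**Lemma 4.** Full models are locally full. If $M$ is locally full and $N$ is a weak model with $X(N)\supseteq X(M)$, then $M$ and $N$ have the same atoms on soft arcs.

**Proof.** The head of a soft arc does not have level 2. So an atom $a$ as in Definition 7 makes $M^{+a}$ a weak model with more max atoms. This proves the first claim.

For the second, we show by induction on the derivation of $N$ that its atoms at peers of $U$ lie in $M^+$, and that its atoms on soft arcs lie in $M$. Facts and standard rules at peers of $U$ are immediate. Let $a$ be a mapping atom of either sort, at peer $i$. The tail of its arc is in $U$, so by induction the body of the rule deriving it holds in $M^+$.

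If $a$ is a min atom, then $i\in U$ has level 0, and $a\in M^+$.

Otherwise $a$ is on a soft arc and $a\in M^{+a}$. At peers of level at least 1 other than $i$, the set $M^{+a}$ agrees with $M$. If $i$ has constraints, then it has level 1 and is not repairing. Its imports in $M^{+a}$ are then contained in $X(N)$, so $M^{+a}_i\subseteq N_i$. In all cases $M^{+a}\models IC$, and local fullness gives $a\in M$. □

A locally full model need not be full. The next proposition shows that the difference cannot be seen at unexposed peers.

**Proposition 1.** If $M$ is locally full, there is a full model $K$ with $X(K)\supseteq X(M)$ and $K_i=M_i$ for every unexposed peer $i$.

**Proof.** Choose a full model $N$ with $X(N)\supseteq X(M)$. By Lemma 4, the two agree on soft arcs. Let $F$ be the set of free peers to which neither (E2) nor (E3) applies. It contains all free unexposed peers, and it has two further properties.

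*(F1) An arc with tail in $F$ is either soft or a min arc with head in $F$.* A hard arc is excluded by (E2). The head of a min arc is free, and if (E2) or (E3) applied to it, the same rule would apply to the tail.

*(F2) A critical peer $c$ with a min path to some $i\in F$ is unexposed. Hence it lies in $F$ and has no incoming max arc.* Take an outlet of $i$. If it ended with a max arc, that arc would be hard and (E2) would apply to $i$. So it is a min path to a peer of level 2. If $c$ were exposed, (E3) would apply to $i$.

Let $J$ agree with $M$ on $F$ and with $N$ elsewhere. Put
$$Z=X(N)\cup Y(J)\cup\bigl(Y(M)\cap Z_0\bigr),\qquad K=J\langle Z\rangle .$$
We establish three inclusions.

(a) *$M_i\subseteq K$ for $i\in U$.* These peers are negation-free and closed under predecessors, and all their imports in $M$ belong to $Z$. Induction on the derivation of $M$ applies.

(b) *$X(N)\subseteq K$, and $N_i\subseteq K$ for $i\notin F$.* Use induction on the derivation of $N$. Outside $F$ the reduct is that of $N$, and every mapping atom in question belongs to $Z$. If such an atom is imported from outside $F$, it is supported in $K$ by induction. If it is imported from $F$, its arc is soft by (F1). The atom is then in $M$ and its source is in $U$, so (a) applies.

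(c) *$M_i\subseteq K$ for every $i$ with a min path to $F$.* By (F2), the critical peers among these lie in $F$. So at all these peers the reduct is that of $M$, and the min atoms of $M$ belong to $Z$. Use induction on the derivation of $M$. Max atoms are in $K$ by (b), and the source of a min atom again has a min path to $F$.

Now let $i$ have level at least 1. If $i\notin F$, the atoms of $Z$ at $i$ are exactly $N_i[MP]$, so $K_i=N_i$ by (b) and Lemma 1(1). If $i\in F$, then $i$ is critical and has no incoming max arc by (F2). The atoms of $Z$ at $i$ are then exactly $M_i[MP]$, so $K_i=M_i$ by (c). Thus $K$ agrees with $J$ at these peers and satisfies $IC$. It is a weak model by Lemma 1(2), and it is full because $X(K)=X(N)$.

Finally, let $i$ be unexposed. Its incoming max arcs are soft, so $K$ and $M$ have the same max atoms at $i$. If $i$ is not free, these atoms determine its state. If $i$ is free, then $i\in F$, and by (c) and the choice of $J$ and $Z$ the min atoms and the reduct also coincide. In both cases $K_i=M_i$. □

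For brave reasoning at a repairing peer, we must also certify that its imports survive minimization. Cycles matter here, because derivations must be well founded.

**Proposition 2.** Let $p$ be repairing, let $A$ be the set of peers reachable from $p$ by min paths, and let $W$ be the union of the components that meet $A$. Suppose that $A$ has no peer of level 2 and $W$ has no exposed peer. Then an atom $q$ of $p$ is bravely true iff it belongs to a locally full model in which every min atom at $p$ is needed.

**Proof.** Each peer of $A$ is repairing. Its outlet must end with a max arc, which is soft by (E2). Hence $A\subseteq U$ and $W\subseteq U$. Note also that no min arc leaves $A$.

($\Rightarrow$) Let $M$ be a max-min model containing $q$. It is locally full. Suppose that a min atom $b\in M_p$ is not needed. Then $X(M)\subseteq M^{-b}$, and induction on the derivation shows that $M^{-b}$ agrees with $M$ outside $A$. By Lemma 1(3), $M^{-b}$ is a weak model strictly above $M$, a contradiction.

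($\Leftarrow$) Let $M$ be as stated. Take $K$ from Proposition 1 and a max-min model $L\sqsupseteq K$. Then $X(M)\subseteq L$, and on $W$ every mapping atom of $L$ belongs to $M$. It suffices to show that $L$ contains every min atom of $M_p$, since then $M_p\subseteq L_p$.

Suppose that such an atom $b$ is missing from $L$. We prove two claims for each component $\Gamma$, in topological order.

(i) *If $\Gamma\subseteq W$, then $L_i\subseteq M^{-b}$ for $i\in\Gamma$.* These peers are negation-free. Use induction on the derivation of $L$. A mapping atom $a\in L_i$ belongs to $M\setminus\{b\}$. Let $j$ be its source.

- If $j\in\Gamma$, then $a$ is supported in $M^{-b}$ by the inner induction.
- If $j\in A\setminus\Gamma$, then $a$ is supported by $L_j$, which lies in $M^{-b}$ by (i) for an earlier component.
- If $j\notin A\cup\Gamma$, then $a$ is supported by $M_j$, which lies in $M^{-b}$ by (ii) for an earlier component.

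(ii) *$M_i\subseteq M^{-b}$ for $i\in\Gamma\setminus A$.* Use induction on the derivation of $M$. A mapping atom $a\in M_i$ differs from $b$. If its source $j$ is outside $A$, the inner or the outer induction applies. If $j\in A$, then $a$ is a max atom, so $a\in L$. It is supported by $L_j$, which lies in $M^{-b}$ by (i).

Now the max atoms of $M$ outside $A$ lie in $M^{-b}$ by (ii). Those at peers of $A$ lie in $L$, and hence in $M^{-b}$ by (i). So $b$ is not needed, a contradiction. □

### 4.3 Encodings for the Lower Bounds

Fix a sentence $\Phi$ as in Section 2.1 and a finite structure $\mathfrak A$. Every peer stores the universe $dom$, a fact $true$, and a successor relation with its first and last elements. For each relation $R$ of $\mathfrak A$, and for equality, it also stores the relation as $R^+$ and its complement as $R^-$.

We write $dom(\bar x)$ for the conjunction of the atoms $dom(x_k)$, or for $true$ if $\bar x$ is empty. Peer identifiers are omitted when clear. We use three operations.

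- To *import* a new predicate $r$ over an arc is to add on that arc the mapping rule with head $r(\bar x)$ and body $dom(\bar x)$.
- To *guess* $r$ at a free peer is to import it over a min arc if the peer is repairing, and otherwise to add $r(\bar x)\oplus r'(\bar x)\leftarrow dom(\bar x)$. No max atom is involved.
- To *wire* $r$ along a path is to add a fresh copy of $r$ at the head of each successive arc, defined by a mapping rule from the preceding copy. The last copy is written $r^*$. For the empty path, $r^*=r$.

Each relation variable $R$ in $S$ or $T$ is represented by two predicates $R^+,R^-$. They *describe* $R$ if they hold $R$ and its complement. The *evaluation rules* are
$$sat_l(\bar x)\leftarrow dom(\bar x),\,dom(\bar y),\,\gamma^{\pm}\qquad(\gamma\text{ a disjunct of }\chi_l),$$
where $\gamma^\pm$ replaces each literal $R(\bar z)$ by $R^+(\bar z)$ and each literal $\neg R(\bar z)$ by $R^-(\bar z)$. The *disjointness constraint* for $R$ is $\leftarrow R^+(\bar z),R^-(\bar z)$. The evaluation rules are monotone, and a disjoint pair extends to a description. Therefore:

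> $(*)$ If $S^\pm$ describes $S$, then $\mathfrak A\models\exists T\,\Theta(S,T)$ iff the evaluation rules derive all $sat$ atoms from some disjoint $T^\pm$. In that case $T^\pm$ can be taken to be a description.

In every construction below, the rules depend only on $G$ and $\Phi$, and the facts only on $\mathfrak A$. For a fixed network and vocabulary, both are computable in polynomial time.

**Definition 8 [Switch].** A *switch* at a peer $d$ is a system over $G$ that has a weak model, together with a nullary atom $g$ of $d$, such that $\mathfrak A\models\Phi$ iff some full model omits $g$. □

**Lemma 5.** For every hard arc $e$ there is a switch whose atom is a mapping atom on $e$. If $S$ is empty, there is also an interpretation $M_0$, computable in polynomial time for fixed $\Phi$, that is max-min iff $\mathfrak A\models\Phi$.

**Proof.** We choose a critical peer $c$ in one of two ways.

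1. The tail of $e$ is reachable from a critical peer $c$. Guess $S^\pm$ and a nullary $h$ at $c$. Wire $S^\pm$, $h$ and all $sat_l$ along a path from $c$ that ends with $e$.
2. The head $c$ of $e$ is critical. Import $S^\pm$ and $h$ over $e$, and put $h^*=h$. Wire all $sat_l$ along an outlet of $c$. If the outlet is a min path to a peer of level 2, add there the constraints $\leftarrow dom(\bar x),not\ sat_l^*(\bar x)$.

In both cases, guess $T^\pm$ and a nullary $skip$ at $c$. Give $c$ the evaluation rules, the disjointness constraints for $S$ and $T$, and
$$sat_l(\bar x)\leftarrow skip,\,dom(\bar x)\qquad\qquad\leftarrow skip,\,h .$$
Choosing $skip$ and filling the wires gives a weak model.

The *offer* $O(M)$ of a weak model is the set of its $S^\pm$, $h$ and $sat$ atoms at $c$. Let $\widehat M$ be the weak model obtained by copying the whole offer to the ends of the wires. Every max atom is an offer atom or a copy of one. Conversely, every offer atom is a max atom or has a copy on a max arc. The only exception is the $sat$ atoms when constraints require them, and then they belong to every offer. Hence
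$$X(\widehat M)\subseteq X(\widehat N)\iff O(M)\subseteq O(N).$$
So $M$ is full iff $X(M)=X(\widehat M)$ and $O(M)$ is maximal among offers. It remains to show that some maximal offer omits $h$ iff $\mathfrak A\models\Phi$.

Suppose that $S$ witnesses $\Phi$. Using $skip$, we obtain the offer consisting of the description of $S$ and all $sat$ atoms. A larger offer could only add $h$. Its model would lack $skip$ and would derive all $sat$ atoms by the evaluation rules, contradicting $(*)$.

Suppose that $\Phi$ fails, and take an offer without $h$. Extend its $S^\pm$ part to a description, choose $T^\pm$ by $(*)$, and choose $h$ without $skip$. This gives a strictly larger offer. Thus $h^*$ is the atom of a switch.

For empty $S$, let $M_0$ choose $skip$, omit $h$ and all $T^\pm$ atoms, and fill the wires. If $\Phi$ fails, $M_0$ is not full. If $\Phi$ holds, $M_0$ is full. Any $N\sqsupseteq M_0$ then contains all $sat$ atoms with their copies, and contains $skip$ by $(*)$. So $Y(N)\supseteq Y(M_0)$, and $M_0$ is max-min. □

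**Proposition 3.** Every exposed peer $d$ has a switch whose atom $g$ is a mapping atom unless $d$ has no incoming arc. For this switch, $\mathfrak A\models\Phi$ iff some max-min model omits $g$.

**Proof.** We use induction on Definition 6, applying Lemma 5 whenever (E1) applies. In the other two cases we extend an earlier switch without adding max atoms. Every new weak model will restrict to an old one, and every old one will extend. Hence a new weak model is full iff its restriction is.

*(E2)* Take the switch of Lemma 5 for the hard arc, with atom $h^*$. Guess $g$ at $d$, wire it along the min path to the tail of the arc, and add $g^*$ to the body of the rule for $h^*$. Every old weak model extends by choosing $g$ and its copies. One that omits $h^*$ also extends without $g$. Conversely, a weak model without $g$ omits $h^*$.

*(E3)* Let $c$ be the exposed critical peer, $g_c$ the atom of its switch, and $n$ the common peer of level 2. Guess $g$ at $d$ and $u$ at $c$, and wire both to $n$ along the min paths. Add
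$$\leftarrow g_c,\,u\quad\text{at }c,\qquad\qquad\leftarrow not\ g^*,\,not\ u^*\quad\text{at }n .$$
Every old weak model extends by choosing $g$ and its copies. One that omits $g_c$ also extends by choosing $u$ and its copies instead. Conversely, a weak model without $g$ contains $u$, so it omits $g_c$.

In both cases we obtain a switch. If $g$ is not a mapping atom, then $d$ has level 2 and no incoming min arc. It has no incoming max arc either, since (E1) would then apply. The last claim now follows from Lemma 2. □

The next lemma uses the saturation technique of Eiter and Gottlob (1993).

**Lemma 6.** Let $p$ be repairing, with a min path to a peer $n$ of level 2. There is a system over $G$ with an atom $w$ of $p$ that is bravely true iff $\mathfrak A\models\Phi$. For empty $S$, there is an interpretation $M_0$ with the properties stated in Lemma 5.

**Proof.** Guess $S^\pm$, $T^\pm$ and $w$ at $p$, and wire them to $n$. At $n$, put the evaluation rules and the following constraints, all applied to the last copies:
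$$\begin{array}{ll}
\leftarrow S^+(\bar z),S^-(\bar z)&\leftarrow dom(\bar z),not\ S^+(\bar z),not\ S^-(\bar z)\\
\leftarrow w,dom(\bar z),not\ T^+(\bar z)&\leftarrow w,dom(\bar z),not\ T^-(\bar z)\\
\leftarrow not\ w,T^+(\bar z),T^-(\bar z)\qquad&\leftarrow not\ w,dom(\bar x),not\ sat_l(\bar x).
\end{array}$$
There are no max atoms, and a guessed atom that does not reach the end of its wire can be dropped with its copies. So the max-min models correspond to the minimal sets of guessed atoms that satisfy the constraints.

A satisfying set containing $w$ consists of $w$, a description of some $S$, and all $T^\pm$ atoms. A satisfying proper subset must keep the description and omit $w$. By $(*)$, one exists iff $\mathfrak A\models\exists T\,\Theta(S,T)$. This proves the first claim. For empty $S$, let $M_0$ be the weak model that contains all mapping atoms. □

**Lemma 7.** Let $p$ be repairing, with a min path to a peer $f$ that has an outlet ending with a max arc. Let $d$ be in the component of $f$. Let $PS_0$ be a system over $G$ with a nullary atom $g$ of $d$, where $g$ is a mapping atom or $d$ is negation-free. Then $PS_0$ extends to a system over $G$ with an atom $b$ of $p$ that is bravely true iff some full model of $PS_0$ omits $g$.

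**Proof.** Guess $b$ at $p$ and wire it along the min path to $f$. Take new nullary atoms $u$ at $f$ and $v$ at $d$. Wire $u$ from $f$ to $d$, wire $v$ from $d$ to $f$, and wire $v^*$ further along the outlet. Add
$$u\leftarrow b^*,\quad u\leftarrow v^*\quad\text{at }f,\qquad\qquad v\leftarrow u^*,\quad v\leftarrow g\quad\text{at }d .$$
Every new weak model restricts to an old one, and every old one extends by making all new atoms true. Hence a new weak model is full iff its restriction is full and it contains all new max atoms. In particular, a full model contains the atom at the end of the outlet, so it contains $v$ and all its copies.

If a full model of $PS_0$ omits $g$, extend it in this way and apply Lemma 2. The resulting max-min model omits $g$ and contains $v$. The rules that link $u$ and $v$ cannot derive either atom on their own, so the model contains $b$.

If all full models of $PS_0$ contain $g$, so does every max-min model of the extension. There $v$, $v^*$ and $u$ are derivable from $g$. If $b$ were present, deleting it and its copies would give a strictly better weak model. So $b$ is absent. □

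## 5 Query Answers and Complexity

**Definition 9 [Sheltered Peer].** A peer $p$ is *sheltered* if $G$ has no peer of level 2, $p$ is not repairing, and $p$ is not reachable from any peer of level 1 that has an incoming arc. □

**Theorem 1 [Classification].** Let $G$ be a network from which the dead arcs have been deleted, and let $p$ be a peer. For systems over $G$, the data complexity is as follows.

1. *Model checking*, that is, recognizing max-min models, is coNP-complete if some critical peer is an endpoint of an arc. Otherwise it is in P.
2. *Existence* of a max-min model is NP-complete if some peer has level 2. Otherwise it is in P.
3. *Brave reasoning* for ground atoms of $p$ is $\Sigma_2^p$-complete if one of the following holds:
   - **(B1)** $p$ has level 2 and is exposed;
   - **(B2)** $p$ is repairing and has a min path to a peer of level 2;
   - **(B3)** $p$ is repairing and has a min path to a component that contains an exposed peer.

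   It is in P if $p$ is sheltered, and NP-complete in all other cases.
4. *Cautious reasoning* for ground atoms of $p$ is $\Pi_2^p$-complete if $p$ is exposed or is a repairing peer of level 2. It is in P if $p$ is sheltered, and coNP-complete in all other cases.

For combined complexity, parts 2–4 hold with P, NP and $\Sigma_2^p$ replaced by EXP, NEXP and $\mathrm{NEXP}^{\mathrm{NP}}$, and likewise for the complementary classes.

**Proof.** We prove the upper bounds in terms of the size of the ground system, which is polynomial in the data and exponential in the rules. We prove the lower bounds by encoding $\Phi$ or $\Psi$. Fact 1 then gives the data complexity and Fact 2 the combined complexity.

Weak models can be recognized in polynomial time. Hence model checking is in coNP, brave reasoning is in $\Sigma_2^p$, and cautious reasoning is in $\Pi_2^p$, on every network.

**1. (Membership)** Suppose that no critical peer is an endpoint of an arc. Then all max arcs are soft, so full and locally full coincide by Lemma 4. All peers of level 2 are isolated. We claim that a full model $M$ is max-min iff all its min atoms are needed.

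If $b$ is not needed, $M^{-b}$ is a strictly better weak model by Lemma 1(3). Conversely, let $N$ be strictly better, and take $b\in Y(M)\setminus Y(N)$. At the non-isolated peers, which are negation-free, $N\subseteq M^{-b}$. So $X(M)=X(N)\subseteq M^{-b}$, and $b$ is not needed.

**(Hardness)** Let a critical peer be an endpoint of an arc $e$. If $e$ is a max arc, it is hard. If $e$ is a min arc, an outlet of its head either ends with a hard arc or is a min path to a peer of level 2. So Lemma 5 or Lemma 6 applies, with $S$ empty.

**2. (Membership)** By Lemma 2, a max-min model exists iff a weak model exists, and this is in NP. Without peers of level 2, the least model of $D\cup LP$ is contained in every weak model. A weak model then exists iff this least model satisfies $IC$.

**(Hardness)** At a peer of level 2, guess $T^\pm$. Add the evaluation rules, the disjointness constraints and $\leftarrow dom(\bar x),not\ sat_l(\bar x)$. By $(*)$, a weak model exists iff $\mathfrak A\models\Psi$.

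**3 and 4. (Membership in P)** Let $p$ be sheltered, and first test existence by part 2. If $M$ is max-min, then $X(M^+)=X(M)$, so $M_p=M^+_p$. Every peer that reaches $p$ has level 0 or no incoming arc. Hence $M^+_p$ is the part at $p$ of the least model obtained by reading all mapping rules as standard rules. This does not depend on $M$.

**(Membership in coNP)** Let $p$ be unexposed and not a repairing peer of level 2. Then $p$ is negation-free or has no incoming arc. By Lemma 4, Proposition 1 and Lemma 2, an atom of $p$ is omitted by some max-min model iff it is omitted by some locally full model. The latter can be guessed and checked.

**(Membership in NP)** Suppose that (B1)–(B3) fail.

- If $p$ is not free, its state is a monotone function of its max atoms. By Lemma 2, it suffices to guess any weak model that contains the query atom.
- If $p$ has level 2, it is unexposed and has no incoming arc. By Proposition 1 and Lemma 2, it suffices to guess a locally full model that contains the atom.
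- Otherwise $p$ is repairing, and Proposition 2 gives the certificate.

**(Hardness at the second level)** For cautious reasoning at an exposed peer, use Proposition 3. At a repairing peer of level 2, use Lemma 6 with the empty path, add $\bar w\leftarrow not\ w$, and ask for $\bar w$.

For brave reasoning under (B1), use Proposition 3, add $\bar g\leftarrow not\ g$, and ask for $\bar g$. Under (B2), use Lemma 6. Suppose that (B3) holds and (B2) fails. Let $f$ be the end of the min path and $d$ an exposed peer in its component. The outlet of $f$ ends with a max arc, and $d$ has an incoming arc. So Lemma 7 applies to the switch of Proposition 3.

**(Hardness at the first level)** Let $p$ be not sheltered. There are three cases.

*Some peer has level 2.* Use the system of part 2. The fact $true$ at $p$ is bravely true iff $\Psi$ holds. An underivable atom of $p$ is cautiously true iff $\Psi$ fails.

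*No peer has level 2, and $p$ is repairing.* Guess $T^\pm$ and $skip$ at $p$. Add the evaluation rules and
$$sat_l(\bar x)\leftarrow skip,dom(\bar x)\qquad g\leftarrow skip\qquad g\leftarrow T^+(\bar z),T^-(\bar z).$$
Wire all $sat_l$ along an outlet, which ends with a max arc. The full models are those in which all $sat$ atoms reach the end. By $(*)$, one of them omits $g$ iff $\Psi$ holds. Lemma 2 gives the cautious bound. Lemma 7, with $d=f=p$, gives the brave bound.

*No peer has level 2, $p$ is not repairing, and $p$ is reachable from a peer $c$ of level 1 with an incoming arc $e$.* Import $T^\pm$ over $e$, and give $c$ the evaluation rules and disjointness constraints. Polynomially many negation-free rules define $first$, $next$ and $last$ for the lexicographic order on tuples. Writing $sat(\bar x)$ for the conjunction of all $sat_l(\bar x)$, add
$$\begin{array}{l}
upto(\bar x)\leftarrow first(\bar x),\,sat(\bar x)\\
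upto(\bar x')\leftarrow upto(\bar x),\,next(\bar x,\bar x'),\,sat(\bar x')\\
all\leftarrow upto(\bar x),\,last(\bar x).
\end{array}$$
For brave reasoning, wire $all$ to $p$. By $(*)$, some weak model contains $all^*$ iff $\Psi$ holds. Since $p$ is not free, this is equivalent to brave truth.

For cautious reasoning, if $e$ is a min arc, then $c$ is critical and $c\neq p$. The path to $p$ ends with a hard arc, so $p$ is exposed, a case already treated. If $e$ is a max arc, import $h$ over $e$, add $\leftarrow h,all$ at $c$, and wire only $h$ to $p$. Then $h^*$ is a max atom. If $\Psi$ holds, importing the description of a witness gives a full model without $h^*$, and Lemma 2 gives a max-min one. If $\Psi$ fails, $all$ is never derived, so every full model contains $h^*$. □

All conditions in the theorem can be checked in time polynomial in $G$. The next example shows that the components in (B3) matter even without negation.

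**Example 3.** Take min arcs from $s$ to each of $p,d,k$, and max arcs $p\to d$, $d\to p$, $d\to k$, $k\to t$. Let $k$ have level 1 and all other peers level 0. The hard arcs are $d\to k$ and $k\to t$, and the exposed peers are $d,k,t$. At $p$, cautious reasoning is coNP-complete, while brave reasoning is $\Sigma_2^p$-complete by (B3). Deleting the arc $d\to p$ makes brave reasoning at $p$ NP-complete. □

## 6 Discussion

### 6.1 Expressive Power Without Negation

The reductions above supply complements and a successor relation as data. On the network of Example 1, neither is necessary.

**Theorem 2 [Three Peers Capture the Second Level].** Let $Q\in\Sigma_2^p$ be an isomorphism-closed class of nonempty finite databases over a fixed vocabulary of relations of positive arity. There is a set of rules on $1\xrightarrow{\min}2\xrightarrow{\max}3$ with the following properties.

- It has no negation, recursion, constants or built-in atoms.
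- Its constraints have the form $\leftarrow r(\bar z),r'(\bar z)$ and belong to peer 2.
- For every nonempty database $D$ stored at peer 1, with no facts elsewhere,
$$D\in Q\iff 2{:}skip\text{ is bravely true}\iff 3{:}h^*\text{ is not cautiously true}.$$

**Proof.** By Fact 1, some $\Phi$ defines $Q$ over the active domain. Peer 1 derives $dom$ by projections, and has the rules $true\leftarrow dom(x)$ and $eq(x,x)\leftarrow dom(x)$. We treat $eq$ as an input relation.

Use the first construction of Lemma 5 with $c=2$. In place of stored relations, peer 2 imports $dom$ over the min arc and has, for each input relation $R$,
$$R^+(\bar z)\leftharpoondown 1{:}R(\bar z)\qquad R^\circ(\bar z)\leftharpoondown 1{:}R(\bar z)\qquad R^-(\bar z)\leftharpoondown 1{:}dom(\bar z)$$
$$\leftarrow R^+(\bar z),R^-(\bar z)\qquad\qquad sat_l(\bar x)\leftarrow R^\circ(\bar z),R^-(\bar z),dom(\bar x).$$
Wire $dom,R^+,R^\circ,R^-$ to peer 3 as well, and include them in offers. As in Lemma 5, the full models are those with a maximal offer and filled wires.

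Suppose that $S$ witnesses $\Phi$. Let $O$ consist of the whole of $dom$, the relations $R^\circ=R$, the descriptions of all $R$ and of $S$, and all $sat$ atoms. This is an offer, realized with $skip$. In any weak model whose offer contains $O$, disjointness keeps the descriptions exact, so the new $sat$ rules do not fire. By $(*)$, such a model contains $skip$ and hence omits $h$. Thus $O$ is maximal, and Lemma 2 gives a max-min model that contains $skip$ and omits $h^*$.

Suppose that $\Phi$ fails, and take a weak model without $h$. First import all of $dom$ and of each $R^\circ$. If some $R^-$ meets $R$, the new rules derive all $sat$ atoms, so we can choose $h$ and drop $skip$. Otherwise, complete each $R^\pm$ to the description of $R$ and proceed as in Lemma 5. Either way the offer grows strictly. Hence every full model contains $h$ and $h^*$, and omits $skip$. □

Conversely, on any network, a fixed set of rules without constants or order comparisons defines isomorphism-invariant queries in $\Sigma_2^p$ bravely and in $\Pi_2^p$ cautiously. So, for Boolean queries on nonempty databases, every such system can be replaced by one of the form in Theorem 2.

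By Ladner (1975), if $\mathrm P\ne\mathrm{NP}$ then NP contains a problem that is neither in P nor NP-complete. Theorem 2 turns it into a brave query. Under that assumption, the trichotomy for brave reasoning cannot be refined from networks to individual sets of rules.

### 6.2 The Rewriting into Prioritized Programs

Theorems 2 and 4 of Caroprese and Zumpano (2019) identify the intended models with the preferred stable models of a prioritized program. In their definition, $M$ is preferable to $N$ if some atom of $M\setminus N$ has priority over an atom of $N\setminus M$ and is not strictly outranked by any atom of $N\setminus M$. This relation is then closed under reflexivity and transitivity. The closure makes the identification fail.

**Example 4.** Let peer 2 store $q(a),q(b),q(c)$. Let peer 1 have the rule $r(x)\leftharpoonup 2{:}q(x)$ and the constraints $\leftarrow r(a),r(c)$ and $\leftarrow r(b),r(c)$. The rewriting uses $r(x)\oplus r'(x)\leftarrow 2{:}q(x)$ and gives $r(x)$ priority over $r'(x)$.

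Its stable models $M_V$ correspond to the imported sets $V=\emptyset,\{a\},\{b\},\{c\},\{a,b\}$. No atom strictly outranks an $r$ atom, so $M_V$ is preferable to $M_{V'}$ whenever $V\not\subseteq V'$. Thus $M_{\{a\}}$ is preferable to $M_\emptyset$, $M_{\{b\}}$ and $M_{\{c\}}$, and through $M_{\{c\}}$ also to $M_{\{a,b\}}$. It is therefore a preferred stable model, although the corresponding weak model is not full. □

## 7 Related Works

**P2P databases.** The closest result is Theorem 5 of Caroprese and Zumpano (2019), which Theorem 1 refines. Maximal weak models go back to Caroprese, Greco and Zumpano (2006), and Caroprese and Zumpano (2020) present extensions with preferences. Franconi et al. (2003), Calvanese et al. (2004) and Bertossi and Bravo (2017) study query answering under other P2P semantics. We know of no earlier classification of the max-min semantics by network and query peer.

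**Abduction and repairs.** Eiter and Gottlob (1995) showed that priorities can lift Horn abduction to the second level of the polynomial hierarchy. The interplay of max and min atoms in Lemma 5 is a related effect. Testing maximality one tuple at a time is familiar from repairs under denial constraints (Chomicki and Marcinkowski 2005). Proposition 1 shows where such a test remains adequate in a system in which it fails globally. The pattern of NP for brave and $\Pi_2^p$ for cautious reasoning also occurs for subset repairs under denial constraints and local-as-view dependencies (Mahmood et al. 2026).

**Classifications and expressive power.** Kirousis and Kolaitis (2004) and Durand, Hermann and Nordh (2012) classify propositional circumscription by the permitted Boolean relations. Truszczyński (2011) classifies disjunctive programs by the permitted shapes of rules. Those restrictions apply uniformly to a theory, whereas a network restricts where each feature occurs and how the parts are linked.

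The method of encoding second-order normal forms follows Eiter, Gottlob and Mannila (1997), who capture $\Sigma_2^p$ with disjunctive Datalog and obtain the corresponding exponential bounds. Cadoli and Palopoli (1998) capture coNP with circumscribed Datalog, even without recursion. Theorem 2 reaches the second level with definite non-recursive rules, disjointness constraints and the two kinds of import.

## 8 Concluding Remarks and Directions for Further Research

For the three local languages considered, the network determines the worst-case complexity of atomic queries under the max-min semantics. Second-level hardness starts at critical peers. It can travel along arcs, against them, and around cycles, and it does so differently for brave and cautious reasoning. All four combinations of first-level and second-level complexity occur.

Several questions are left open. Our lower bounds may use unstratified negation at peers of level 2, so a separate level for stratified negation needs its own analysis. We have not classified the combined complexity of model checking, or combined complexity under bounded arity. It would also be of interest to extend the classification to more than two priority levels, such as the generalized semantics that Caroprese and Zumpano propose for locally inconsistent peers.
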